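# Minimax Personalized Multi-Objective Bandits with Purely Ordinal Conversational Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational query tells a recommender which objectives matter more, but not by how much. Existing guarantees recover the magnitudes by assuming a Plackett–Luce model whose scores equal the user's utility weights. We determine what queries are worth without any choice model. We assume only that an objective tends to be listed ahead of one whose weight is lower by more than $\epsilon$. For $D$ objectives, top-$m$ queries and $T$ rounds, let

$$d^\star=\min\{D,\ \sqrt T,\ T^{1/4}+\sqrt{D/m}+\epsilon\sqrt T\}.$$

Up to logarithmic factors, the minimax regret is $d^\star\sqrt T$ for arm sets of unrestricted size and $\sqrt{d^\star T}$ for arm sets of bounded size. In particular, one correct ranking of the objectives makes the dependence on $D$ logarithmic, and the optimal rates in high dimension are $T^{3/4}$ and $T^{5/8}$. The first rate is attained by MO-ORD, an algorithm built on a matrix form of inverse gap weighting. It accepts rankings from any source and adapts to their unknown accuracy.

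## 1 Introduction

A recommender must weigh many objectives, and different users weigh them differently. In the preference-aware multi-objective multi-armed bandit (MO-MAB) of Cao et al. (2025), an arm's utility is the inner product of its $D$ rewards with a hidden preference vector. Learning that vector from ratings alone is slow. With many arms, worst-case regret stays linear for about $D^2$ rounds.

Cao et al. (2026) observed that users volunteer their priorities in their queries. They model a query as a top-$m$ list drawn from a Plackett–Luce (PL) distribution whose scores are the preference weights. Queries then identify the preference up to a shift, and ratings supply the one missing number.

This model is *calibrated*: the log-odds of naming one objective before another must equal the difference of their weights. Neither a user nor a language model that parses the query is likely to behave this way. If only the order can be trusted, the unknown shift becomes an unknown increasing distortion, which has $D$ degrees of freedom. Counting parameters suggests that such queries are nearly worthless. We show that they reduce the dependence on $D$ exponentially, and we determine their minimax value.

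The contributions are the following.

- **Framework.** We define ordinal queries by one pairwise condition. It covers exact rankings, PL queries and the corrupted queries of Cao et al. (2026).
- **Algorithm.** Given any rankings with root-mean-square error $\bar\delta$, MO-ORD has regret $\widetilde O(T^{3/4})+O(\bar\delta T)$ for any number of arms. It does not need to know $\bar\delta$ (Theorem 1).
- **Theory.** We find the minimax regret jointly in $D,m,\epsilon,T$, up to logarithms, for both bounded and unrestricted arm sets (Theorem 2). One effective dimension $d^\star$ governs both.

## 2 Related Work

Preference-aware MO-MAB was studied without queries by Cao et al. (2025) and with calibrated queries by Cao et al. (2026). In our units, the latter bound is $\widetilde O(\sqrt{DKT})$ per user for $K$ arms. Conversational bandits (Zhang et al., 2020) also tie the side feedback to the reward parameter by a known model.

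Other side information studied for linear bandits includes linear constraints (Tennenholtz et al., 2021) and lists of relevant features (Oswal et al., 2019). Both reduce the number of parameters, which a ranking does not. Latent order bandits (Carlsson et al., 2026) use orders on arms rather than on objectives.

Without side information, the regret is $\widetilde O(D\sqrt T)$ (Abbasi-Yadkori et al., 2011). For two arms it is $\widetilde O(\min\{\sqrt{DT},T^{3/4}\})$ (Abe and Long, 1999; Foster and Rakhlin, 2020). Jin (2026) determines the dependence on the number of arms for adaptive arm sets, with rates polynomial in $D$. The closest earlier tool is LowOFUL (Jun et al., 2019), which has regret $\widetilde O(k\sqrt T+\rho T)$ when the parameter is within $\rho$ of a known $k$-dimensional subspace. Binning a sorted vector gives $\rho=k^{-1/2}$, so this route yields only $T^{5/6}$.

Our design builds on inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and its linear variant (Foster et al., 2020). Choosing the sampling rule and the estimator together follows exploration by optimisation (Lattimore and Szepesvári, 2020). Other borrowed ideas are credited where they are used.

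## 3 Problem Formulation

### 3.1 Preference-Aware MO-MAB

Let $D\ge4$ and $K,T\ge2$. On $\mathbb R^D$ we write $\langle x,y\rangle=\frac1D\sum_jx(j)y(j)$ and $\|x\|^2=\langle x,x\rangle$. The notation $\widetilde O$ hides logarithmic factors, and $C$ denotes an absolute constant.

**Preferences and rewards.** A user has an unknown mean preference $c\in[0,1]^D$. In round $t$ the user issues a query $S_t$, and the learner sees a set $\mathcal A_t$ of at most $K$ arms. Arm $a$ has a mean reward vector $\mu_a\in[0,1]^D$. The arm set may depend on the past and on $c$. Since the $\mu_a$ are shared by all users, we treat them as known. Corollary 1 removes this assumption.

**Utility.** The learner picks $a_t\in\mathcal A_t$ and observes a rating $g_t\in[0,1]$ with conditional mean $y_t(a_t)$, where $y_t(a)=\langle c,\mu_a\rangle$.

**Regret.** We measure

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}y_t(a)-y_t(a_t)\Big).$$

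Cao et al. (2026) use preferences in $[0,B]^D$ and the unnormalized inner product, so their per-user regret is $BD$ times ours.

### 3.2 Ordinal Query Elicitation

A query is an ordered list of $m$ distinct objectives. Listed objectives count as ahead of unlisted ones. Let $Z_t(j,k)$ be $1$ if $S_t$ puts $j$ ahead of $k$, $-1$ if it puts $k$ ahead of $j$, and $0$ if it lists neither.

**Definition 1.** Let $\kappa\in(0,1]$ and $\epsilon\in[0,1]$. The queries are *$(\kappa,\epsilon)$-ordinal* if, whenever $c(j)-c(k)>\epsilon$,

$$\mathbb E_tZ_t(j,k)\ \ge\ \kappa\,\big(c(j)-c(k)-\epsilon\big)\max\Big\{\frac mD,\ \mathbb E_t|Z_t(j,k)|\Big\},\tag{1}$$

where $\mathbb E_t$ conditions on the earlier rounds.

The factor $m/D$ is the rate at which an average objective is listed. The slack $\epsilon$ is an indifference threshold in the sense of Luce (1956). Subject to (1), the query law is arbitrary and may change adaptively.

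**Lemma 1.** PL queries with scores $Bc$ are $(\kappa_B,0)$-ordinal, where $\kappa_B=\frac12e^{-B}\tanh(B/2)$. If in each round, with probability $\epsilon_0$, an adversary permutes the scores, the queries are $(\kappa,\min\{1,\epsilon_0/\kappa\})$-ordinal with $\kappa=\kappa_Be^{-B}/8$.

The proof is in Appendix A. Thus both query models of Cao et al. (2026), with list length $m$, are special cases.

## 4 Warm up: What Ordinal Queries Reveal

Let $c^\downarrow$ be $c$ sorted in nonincreasing order. A ranking $\pi$ puts objective $\pi(i)$ in position $i$, and its *error* is $\|c\circ\pi-c^\downarrow\|$. Swapping objectives of similar weight therefore costs little.

Say that $j$ *beats* $k$ at time $t$ if $\sum_{s\le t}Z_s(j,k)>0$. The *Copeland ranking* $\pi_t$ sorts the objectives by how many others they beat. It uses neither $\kappa$ nor $\epsilon$.

**Lemma 2.** For $(\kappa,\epsilon)$-ordinal queries and each $t\le T$, with probability at least $1-T^{-2}$,

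$$\|c\circ\pi_t-c^\downarrow\|\le r_t:=2\epsilon+\frac6\kappa\sqrt{\frac{D\ln(DT)}{mt}}.$$

The proof is in Appendix B.

> **Insight 1: Queries give the order, and ratings must give the profile.** The ranking is learned at rate $\sqrt{D/(mt)}$ with no choice model. The sorted profile $c^\downarrow$ may be invisible in the queries, as it is when the user always states the same correct ranking.

## 5 MO-ORD: Learning with Rankings and Bandit Feedback

### 5.1 Rank-Anchored Preference Representation

A sorted preference is a mixture of simple users, each of whom cares equally about the top $k$ objectives. Given a ranking $\pi_t$, define a matrix with rows $a\in\mathcal A_t$ and columns $k=0,\dots,D$ by

$$X_t(a,0)=0,\qquad X_t(a,k)=\frac1k\sum_{i\le k}\mu_a(\pi_t(i)).$$

Put $\nu^\star(k)=\frac kD\big(c^\downarrow(k)-c^\downarrow(k+1)\big)$ for $k\ge1$, with $c^\downarrow(D+1)=0$, and put $\nu^\star(0)=1-\langle c,\mathbf 1\rangle$. Summation by parts shows that $\nu^\star$ is a probability vector and that

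$$\langle c,\mu_a\rangle=(X_t\nu^\star)(a)+\langle v_t,\mu_a\rangle,\qquad v_t=c-c^\downarrow\circ\pi_t^{-1}.\tag{2}$$

Here $\delta_t:=\|v_t\|$ is the error of $\pi_t$. The target $\nu^\star$ does not depend on the ranking, so a change of ranking needs no restart.

### 5.2 Cube-Root Exploration Design

We learn $\nu^\star$ by exponential weights. This requires an update direction whose variance is polynomial in neither $D$ nor $K$. Fix a round, drop the index $t$, and set $L=1+3(\ln D)^{5/3}$. Given predicted utilities $\hat y$, let $\Delta_a=\max_b\hat y(b)-\hat y(a)$.

**Definition 2.** An *$\alpha$-design* for $\hat y$ is a strictly positive distribution $p$ on $\mathcal A$ and a positive definite matrix $Q$ indexed by $\mathcal A$ such that:

- **(D1)** $\sum_ap_a\Delta_a\le\alpha$, and $(Q^{-1})_{aa}\le\alpha+\Delta_a$ for every $a$.
- **(D2)** $f^\top Qf\le\frac3\alpha\|v\|^2$ whenever $f(a)=\langle v,\mu_a\rangle$, and $Q\preceq\frac{3|\mathcal A|}\alpha\,\mathrm{diag}(p)$.
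- **(D3)** $\sum_a\big((X^\top Q)_{ka}\big)^2/p_a\le28L^3/\alpha^2$ for every $k$.

Condition (D1) bounds the regret by the prediction error measured in the $Q$-norm. Condition (D2) limits the effect of a wrong ranking or wrong arm means. Condition (D3) bounds the variance of the update.

**Lemma 3.** An $\alpha$-design exists for every arm set, ranking, prediction $\hat y$ and $\alpha>0$.

This is the main step, and it is proved in Appendix C. By Schur complements, finding a design is a semidefinite feasibility problem of size polynomial in $K$ and $D$.

> **Insight 2: A ranking forces cubic spectral decay.** Each row of $X$ is Lipschitz in $\ln k$. Hence every weighted covariance of $X$ has $i$-th eigenvalue $\widetilde O(i^{-3})$, whatever the arms are. Its matrix cube root has trace at most $L$, and we precondition with that cube root.

**Algorithm 1 (MO-ORD).** Set $\beta=LT^{-1/4}$ and $J=\lceil\log_2T\rceil$. For $i\in[J]$ set $\alpha_i=2^i\beta$ and $\eta_i=\beta\alpha_i^2/(42L^3)$. If $J\beta>1/2$, play arbitrarily. Otherwise start with each $\nu^i$ uniform on $\{0,\dots,D\}$ and $\omega$ uniform on $[J]$. In each round $t$:

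1. *Query phase.* Obtain a ranking $\pi_t$ and form $X_t$.
2. *Design.* For each $i$, let $\hat y^i=X_t\nu^i$ and find an $\alpha_i$-design $(p^i,Q^i)$ for it.
3. *Arm selection.* Let $q_t=(1-J\beta)\omega+\beta\mathbf 1$. Draw $i_t\sim q_t$, play $a_t\sim p^{i_t}$ and observe $g_t$.
4. *Preference update.* For each $i$ and $k$, compute
$$\ell_t^i(k)=\frac{\mathbb 1\{i_t=i\}}{q_t(i)\,p^i_{a_t}}\,(X_t^\top Q^i)_{k a_t}\,\big(g_t-\hat y^i(a_t)\big).$$
Clip $\eta_i\ell^i_t(k)$ to $[-1,1]$, multiply $\nu^i(k)$ by its exponential, and renormalize.
5. *Scale update.* Let $\hat G_t(i)=(g_t\mathbb 1\{i_t=i\}+\beta)/q_t(i)$. Multiply $\omega(i)$ by $\exp(\beta\hat G_t(i)/2)$ and renormalize.

Step 5 uses the biased estimator of Exp3.P (Auer et al., 2002) to combine the $J$ scales, in the spirit of Agarwal et al. (2017).

### 5.3 Theoretical Guarantees

The first guarantee assumes nothing about where the rankings come from. It also allows concentrated preferences and inexact arm means.

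**Theorem 1 (Regret with arbitrary rankings).** Let $c\ge0$ satisfy $\langle c,\mathbf 1\rangle\le1$, and suppose that $|y_t(a)-\langle c,\mu_a\rangle|\le w$ always. For any rankings $\pi_t$, possibly chosen adaptively, MO-ORD satisfies

$$R(T)\le C\,T^{3/4}(\ln D)^{5/3}\ln T+11\,\bar\delta\,T,\qquad \bar\delta^2=\frac1T\sum_{t=1}^T\mathbb E\,\delta_t^2+Kw^2.$$

**Corollary 1.** With $(\kappa,\epsilon)$-ordinal queries and Copeland rankings, MO-ORD has

$$R(T)=\widetilde O\big(T^{3/4}+\kappa^{-1}\sqrt{DT/m}+\epsilon T\big).\tag{3}$$

Suppose instead, as in Cao et al. (2026), that $N$ users share $K$ arms with unknown means, and each pull reveals an independent reward vector in $[0,1]^D$. Then adding forced sampling gives total regret at most $N$ times (3), plus $\widetilde O(K^2\sqrt T)$.

Both proofs are in Appendix D.

**Discussion.** The per-user term has no dependence on $K$, and the cost of learning the arms is paid once for the whole population. By Lemma 1, the corollary covers corrupted PL queries without knowledge of $B$ or the corruption rate. The proof of Theorem 1 uses $c$ only through (2). It therefore also holds when the user's priorities change every round, provided that the sorted profile stays fixed.

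## 6 The Minimax Value of Ordinal Queries

Let $R^\star$ be the infimum over algorithms of the supremum of $R(T)$ over all instances of Section 3 with $(\kappa,\epsilon)$-ordinal queries. Recall that

$$d^\star=\min\{D,\ \sqrt T,\ T^{1/4}+\sqrt{D/m}+\epsilon\sqrt T\}.$$

**Theorem 2 (Minimax regret).** For $\kappa\le1/20$ and all $D,m,\epsilon,K,T$,

$$\frac{\sqrt{d^\star T\min\{d^\star,\log_2K\}}}{C\ln D}\ \le\ R^\star\ \le\ \frac{C\ln^3(DT)}{\kappa}\sqrt{d^\star T\min\{d^\star,K\}}.$$

For constant $\kappa$, this gives $R^\star=\widetilde\Theta(\sqrt{d^\star T})$ when $K$ is at most polylogarithmic, and $R^\star=\widetilde\Theta(d^\star\sqrt T)$ when $K\ge2^{d^\star}$.

The upper bound is proved in Appendix E and the lower bound in Appendix F. For $\epsilon=0$ there are four regimes, shown here up to logarithms.

| Horizon | $d^\star$ | Unrestricted arm sets | Two arms |
|---|---|---|---|
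| $T\le D/m$ | $\sqrt T$ | $T$ | $T^{3/4}$ |
| $D/m\le T\le(D/m)^2$ | $\sqrt{D/m}$ | $\sqrt{DT/m}$ | $(D/m)^{1/4}\sqrt T$ |
| $(D/m)^2\le T\le D^4$ | $T^{1/4}$ | $T^{3/4}$ | $T^{5/8}$ |
| $T\ge D^4$ | $D$ | $D\sqrt T$ | $\sqrt{DT}$ |

**Discussion.** Setting $\epsilon=1$ makes the queries uninformative and gives $d^\star=\min\{D,\sqrt T\}$. Ordinal queries therefore improve the rate precisely in the range $D/m\ll T\ll D^4$.

In the second row, the bottleneck is learning the order. Even one keyword per round lowers the effective dimension to $\sqrt D$. In the third row, the bottleneck is the profile, and longer queries do not help. The lower bound in that row holds even if the true ranking is disclosed and the queries are exactly PL with scores within $T^{-1/4}$ of $c$. In the worst case, so small a calibration error costs as much as having no calibration.

Theorem 2 leaves a gap for intermediate $K$. The next result shows that polynomially many arms already push the exponent well above $5/8$.

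**Theorem 3.** For every large $T$ there is a $D\le T$ for which $R^\star=\Omega(T^{5/7}/\sqrt{\ln T})$, even with a fixed set of at most $T^{3/7}$ arms and an exact full ranking in every round.

The proof is in Appendix G.

## 7 Conclusion

Conversational queries are valuable even when nothing is known about how their frequencies relate to utility. Their order information replaces $D$ by the effective dimension $d^\star$, which has one term each for the unknown profile, query noise and systematic error.

**Limitations and future work.** The exact rate for intermediate $K$ remains open. With exact rankings, high dimension and polynomially many arms, the exponent lies in $[5/7,3/4]$. The algorithm for bounded arm sets is not computationally efficient, and the additive term in Corollary 1 is not claimed to be optimal. The lower bounds concern the whole ordinal class and need not hold for a known choice model.

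## Appendix

The standard facts (F1)–(F5) used below are stated in Appendix H.

### A Proof of Lemma 1

Generate the list by sorting independent exponential clocks with rates $e^{Bc(j)}$. Whether $j$ or $k$ is listed depends on their two clocks only through the minimum. That minimum is independent of which clock attains it. Hence

$$\mathbb EZ(j,k)=\tanh\big(B(c(j)-c(k))/2\big)\,\mathbb E|Z(j,k)|.$$

At each of the $m$ draws, a remaining objective is picked with probability at least $e^{-B}/D$. So it is listed with probability at least $1-\exp(-e^{-B}m/D)\ge e^{-B}m/(2D)$. It is listed with probability at most $2e^Bm/D$, by a union bound if $m\le D/2$ and trivially otherwise. Thus

$$e^{-B}m/(2D)\le\mathbb E|Z(j,k)|\le4e^Bm/D.$$

The first claim follows from $\tanh(Bx/2)\ge x\tanh(B/2)$ on $[0,1]$.

The upper bound on $\mathbb E|Z|$ also holds for permuted scores. For $\epsilon_0\le1/2$ this gives

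$$\mathbb E_tZ_t(j,k)\ge\Big(\frac{\kappa_B}2\big(c(j)-c(k)\big)-4e^B\epsilon_0\Big)\frac mD.$$

The maximum in (1) is at most $4e^Bm/D$, so the second claim follows. For $\epsilon_0>1/2$ it is vacuous. ∎

### B Proof of Lemma 2

Write $r_t/2=\epsilon+x$, and take a pair with $c(j)-c(k)>r_t/2$. Then $\lambda=\kappa x/2\le1$. By (1) and the bound $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\mathbb E_se^{-\lambda Z_s}\le1-(\lambda\kappa x-\lambda^2)\max\{m/D,\mathbb E_s|Z_s|\}\le e^{-\kappa^2x^2m/(4D)}.$$

So $j$ fails to beat $k$ with probability at most $e^{-\kappa^2x^2mt/(4D)}\le(DT)^{-2}$. With probability at least $1-T^{-2}$, no such pair fails. Assume this from now on.

We use an argument of Ajtai et al. (2016). Suppose $c(j)-c(k)>r_t$. If $k$ beats $l$, then $c(l)\le c(k)+r_t/2<c(j)-r_t/2$, so $j$ beats $l$. Since $j$ also beats $k$, it has more wins and is ranked earlier. Therefore $c(\pi_t(i'))\le c(\pi_t(i))+r_t$ whenever $i\le i'$, and

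$$c(\pi_t(i))-r_t\le\min_{i'\le i}c(\pi_t(i'))\le c^\downarrow(i)\le\max_{i'\ge i}c(\pi_t(i'))\le c(\pi_t(i))+r_t.\qquad∎$$

### C Proof of Lemma 3

Let $n=|\mathcal A|$. Fix a distribution $\nu$ on $\{0,\dots,D\}$. For a distribution $p$ on $\mathcal A$, put $P=\mathrm{diag}(p)$ and

$$H_1=P^{1/2}X\,\mathrm{diag}(\nu)X^\top P^{1/2},\qquad H_2=P^{1/2}\big(\langle\mu_a,\mu_b\rangle\big)_{a,b}P^{1/2}.$$

Both matrices are positive semidefinite with trace at most $1$.

**Step 1 (Spectral decay).** For $1\le k'\le k$,

$$|X(a,k)-X(a,k')|\le1-k'/k\le\ln(k/k').$$

Split $[0,\ln D]$ into $r$ equal intervals. Replace all columns $k\ge1$ whose logarithms lie in the same interval by one of them. This gives a matrix $X'$ of rank at most $r$ that is entrywise within $(\ln D)/r$ of $X$. Since $p$ and $\nu$ are distributions,

$$\|P^{1/2}(X-X')\,\mathrm{diag}(\nu)^{1/2}\|_F\le(\ln D)/r.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H_1$, padded with zeros. By (F3), $\sum_{i>r}\lambda_i\le(\ln D)^2/r^2$, so $\lambda_{2r}\le(\ln D)^2/r^3$. Hence $\lambda_i^{1/3}\le3(\ln D)^{2/3}/i$ for $i\ge2$. Since $\lambda_1\le1$ and $H_1$ has rank at most $D$, we obtain $\operatorname{tr}H_1^{1/3}\le L$.

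**Step 2 (The preconditioner).** Define

$$M=L^{-3}H_1+H_2^3+n^{-3}I,\qquad W=\frac\alpha3M^{1/3}.$$

By Step 1 and (F3),

$$\operatorname{tr}M^{1/3}\le3,\qquad W\succeq\frac\alpha3H_2,\qquad W\succeq\frac\alpha{3n}I.\tag{4}$$

**Step 3 (A fixed point).** The matrix $W$ is continuous in $p$ and has a positive diagonal. Since $\min_a\Delta_a=0$, there is a unique $\lambda>0$ for which the numbers $p'_a=W_{aa}/(\lambda+\Delta_a)$ sum to one. This $\lambda$ is continuous in $p$. By Brouwer's theorem, the map $p\mapsto p'$ has a fixed point, which is strictly positive. At that point let

$$Q=P^{1/2}W^{-1}P^{1/2}.$$

Then $(Q^{-1})_{aa}=W_{aa}/p_a=\lambda+\Delta_a$, and $\lambda+\sum_ap_a\Delta_a=\operatorname{tr}W\le\alpha$. This proves (D1).

Let $Y$ map $v$ to $P^{1/2}(\langle v,\mu_a\rangle)_a$. Then $YY^*=H_2\preceq\frac3\alpha W$, so $W^{-1/2}Y$ has squared operator norm at most $3/\alpha$. This is the first half of (D2). The last inequality in (4) gives the second half.

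Write $F_k(p,Q)$ for the left side of (D3). Since $H_1\preceq L^3M$,

$$\sum_k\nu(k)F_k(p,Q)=\operatorname{tr}(W^{-1}H_1W^{-1})\le\frac{9L^3}{\alpha^2}\operatorname{tr}M^{1/3}\le\frac{27L^3}{\alpha^2}.\tag{5}$$

**Step 4 (All $k$ at once).** The pairs $(p,Q)$ satisfying (D1) and (D2) form a convex set that does not depend on $\nu$. Each $F_k$ is convex on this set, being a sum of squares of linear functions divided by positive linear functions. For every $\nu$, some point of the set satisfies (5). By (F4), some point has $F_k<28L^3/\alpha^2$ for all $k$. ∎

### D Proofs of Theorem 1 and Corollary 1

We first record what (D1) gives. Write $\|f\|_Q^2=f^\top Qf$.

**Lemma 4.** If $(p,Q)$ satisfies (D1), then for every vector $y$,

$$\max_ay(a)-\sum_ap_ay(a)\le4\alpha+\tfrac12\|y-\hat y\|_Q^2.$$

*Proof.* Let $f=y-\hat y$, and let $a^*$ maximize $y$. By Cauchy–Schwarz,

$$|f(a)|\le\sqrt{(Q^{-1})_{aa}}\,\|f\|_Q\le\alpha+\Delta_a+\tfrac14\|f\|_Q^2.$$

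The left side of the claim equals $\sum_ap_a\Delta_a-\Delta_{a^*}+f(a^*)-\sum_ap_af(a)$. Substitute the bound on $|f(a)|$ and use $\sum_ap_a\Delta_a\le\alpha$ twice. ∎

*Proof of Theorem 1.* If $J\beta>1/2$ or $\bar\delta>1$, the bound follows from $R(T)\le T$. Otherwise let $i$ be the smallest index with $\alpha_i\ge\bar\delta$. It exists because $\alpha_J\ge1$. Write $\alpha,\eta,\nu_t,Q_t,\ell_t$ for the quantities of scale $i$, and note that $\alpha\le2\beta+2\bar\delta$.

For each scale $j$, let $G_t(j)=\sum_ap^j_ay_t(a)$ be its mean utility in round $t$. Here $\mathbb E_t$ conditions on everything before the draw of $i_t$.

**Step 1 (One round).** Let $f_t=y_t-X_t\nu_t$. By (2), $f_t=f^{(1)}+f^{(2)}+f^{(3)}$, where

$$f^{(1)}=X_t(\nu^\star-\nu_t),\qquad f^{(2)}(a)=\langle v_t,\mu_a\rangle,\qquad|f^{(3)}(a)|\le w.$$

Expanding the square and then applying (D2) gives

$$\tfrac12\|f_t\|_{Q_t}^2\le f^{(1)\top}Q_tf_t+\tfrac12\|f^{(2)}+f^{(3)}\|^2_{Q_t}\le f^{(1)\top}Q_tf_t+\frac3\alpha(\delta_t^2+Kw^2).$$

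Since $\mathbb E_t\ell_t=X_t^\top Q_tf_t$, Lemma 4 yields

$$\max_ay_t(a)-G_t(i)\le4\alpha+\frac3\alpha(\delta_t^2+Kw^2)+(\nu^\star-\nu_t)^\top\mathbb E_t\ell_t.\tag{6}$$

**Step 2 (Learning the profile).** By (D3), $\mathbb E_t\ell_t(k)^2\le V/q_t(i)$ for every $k$, where $V=28L^3/\alpha^2$. Clipping a number $x$ to $[-1/\eta,1/\eta]$ changes it by at most $\eta x^2/4$. So clipping changes the last term of (6) by at most $\eta V/(2q_t(i))$. Apply (F1) to the clipped gains. Since $\frac32\eta V=\beta$,

$$\mathbb E\sum_t(\nu^\star-\nu_t)^\top\ell_t\le\frac{\ln(D+1)}\eta+\mathbb E\sum_t\frac\beta{q_t(i)}.\tag{7}$$

Moreover $\ln(D+1)/\eta\le42L^4/\beta^3=42LT^{3/4}$.

**Step 3 (Learning the scale).** We have $q_t\ge\beta$ and $\omega_t\le2q_t$ coordinatewise, so $0\le\beta\hat G_t/2\le1$. Also,

$$\mathbb E_t\hat G_t(j)=G_t(j)+\beta/q_t(j),\qquad\mathbb E_t\hat G_t(j)^2\le4/q_t(j).$$

It follows that $\mathbb E_t\,\omega_t^\top\hat G_t\le q_t^\top G_t+3J\beta$ and $\mathbb E_t\sum_j\omega_t(j)\hat G_t(j)^2\le8J$. By (F1),

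$$\mathbb E\sum_t\big(G_t(i)-q_t^\top G_t\big)\le\frac{2\ln J}\beta+7J\beta T-\mathbb E\sum_t\frac\beta{q_t(i)}.\tag{8}$$

**Step 4 (Combining the bounds).** The learner's mean utility in round $t$ is $q_t^\top G_t$. Sum (6) over $t$ and add (7) and (8). The terms in $1/q_t(i)$ cancel, which leaves

$$R(T)\le4\alpha T+\frac{3\bar\delta^2T}\alpha+42LT^{3/4}+\frac{2\ln J}\beta+7J\beta T\le11\bar\delta T+CJLT^{3/4}.\qquad∎$$

*Proof of Corollary 1.* Lemma 2 gives $\mathbb E\delta_t^2\le r_t^2+T^{-2}$. Theorem 1 with $w=0$ then gives (3).

For unknown means, let $w^2=1/(K\sqrt T)$ and $n_0=\lceil w^{-2}\ln(2KDT)\rceil$. Serve the users one at a time. If the current arm set contains an arm with fewer than $n_0$ pulls, pull it, and give that user's copy of MO-ORD a dummy round with one zero arm and rating zero. This happens at most $Kn_0$ times. Otherwise run the user's copy, replacing each $\mu_a$ by the average of its first $n_0$ reward vectors.

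By Hoeffding's inequality, with probability at least $1-1/T$ all these averages are coordinatewise within $w$ of the truth. Condition on the first $n_0$ reward vectors of every arm, apply Theorem 1, and average using Jensen's inequality. The term $Kw^2$ adds at most $11T^{3/4}$ per user, and the failure event adds at most $1$. ∎

### E Proof of the Upper Bound in Theorem 2

The bound of order $d^\star\sqrt T$ is the best of (3), (F5) and $R(T)\le T$. It remains to obtain $\sqrt{Kd^\star T}$. We use the SquareCB reduction (Foster and Rakhlin, 2020) with a two-level forecaster similar to that of Gaillard and Gerchinovitz (2015).

Work in phases $[\tau,2\tau)$ for $\tau=1,2,4,\dots$. After seeing $S_\tau$, choose a finite set $\mathcal C\subset[0,1]^D$ and a radius $\rho$ from three options:

- $\mathcal C=\{0\}$ and $\rho=1$.
- $\mathcal C$ is the grid of mesh $1/T$, and $\rho=1/T$.
- $\mathcal C$ consists of the vectors that are nonincreasing along the Copeland ranking $\pi_\tau$ and whose entries are multiples of $1/s$, where $s=\lceil T^{1/4}\rceil$. Here $|\mathcal C|\le(D+1)^s$ and $\rho=1/s+r_\tau$.

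In each case, with probability at least $1-T^{-2}$, some point of $\mathcal C$ is within $\rho$ of $c$. The best of the three options has

$$\ln|\mathcal C|+\rho\sqrt\tau\le E:=C\kappa^{-1}d^\star\ln(DT).$$

From each point of $\mathcal C$, run projected gradient descent on the losses $(\langle x,\mu_{a_t}\rangle-g_t)^2$. Let $\hat c_t$ be the exponentially weighted average of these iterates. On the good event, (F2) shows that its total loss in the phase exceeds that of $c$ by at most $2E$. Taking expectations conditional on the start of the phase,

$$\mathbb E\sum_t\langle\hat c_t-c,\mu_{a_t}\rangle^2\le2E.$$

Predict $\hat y(a)=\langle\hat c_t,\mu_a\rangle$. With $n=|\mathcal A_t|$, play $p_a=\alpha/(n(\lambda+\Delta_a))$, where $\lambda>0$ normalizes $p$. As in Step 3 of Appendix C, $p$ and $Q=\frac n\alpha\mathrm{diag}(p)$ satisfy (D1). By Lemma 4, the regret in the phase is at most $4\alpha\tau+KE/\alpha+\tau T^{-2}$. Take $\alpha=\sqrt{KE/\tau}$ and sum over the phases. ∎

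### F Proof of the Lower Bound in Theorem 2

We use a variant of Assouad's method, as is standard for linear bandits. Let $\gamma=1/(200\sqrt T)$.

A *hidden cube* of dimension $d$ has two ingredients. The first is a set of vectors $z_1,\dots,z_d\in\{-1,0,1\}^D$ with disjoint supports and zero sums. The second is, for each $\sigma\in\{\pm1\}^d$, a possibly random preference $c\in[\frac14,\frac34]^D$ together with i.i.d. queries that are $(\kappa,\epsilon)$-ordinal for it. We require that:

- **(H1)** $\langle c,z_b\rangle=\gamma\sigma_b$ for all $b$, and $\langle c,\mathbf 1\rangle$ is a fixed constant.
- **(H2)** Flipping one coordinate of $\sigma$ changes the law of $(S_1,\dots,S_T)$ by at most $1/100$ in total variation.

**Lemma 5.** If a hidden cube of dimension $d$ exists, then $R^\star\ge\sqrt{dkT}/2000$, where $k=\min\{d,\lfloor\log_2K\rfloor\}$.

*Proof.* For $x\in\{\pm1\}^d$, let $\mu_x=\frac12\mathbf 1+\frac12\sum_bx(b)z_b$. By (H1), its utility is a constant plus $\frac\gamma2\sum_bx(b)\sigma_b$. Split $[d]$ into $k$ groups $\Lambda$, each of size at least $d/(2k)$. Draw $\sigma,x_1,\dots,x_T$ independently and uniformly. The arm set $\mathcal A_t$ consists of the $2^k$ arms obtained from $x_t$ by flipping whole groups.

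Let $g_t=\langle c+\xi_t\mathbf 1,\mu_{a_t}\rangle=y_t(a_t)+\xi_t/2$, where the $\xi_t$ are i.i.d. with density $4\cos^2(2\pi\xi)$ on $[-\frac14,\frac14]$. This is the fluctuating-preference feedback of Cao et al. (2026).

Give the learner all $T$ queries in advance. Flipping $\sigma_b$ shifts the conditional law of $2g_t$ by $2\gamma$. The square root of the density of $\xi_t$ has a derivative of $L^2$ norm $2\pi$. So each rating has conditional Hellinger affinity at least $1-8\pi^2\gamma^2$ between the two hypotheses. For fixed queries, the whole transcript then has affinity at least $1-8\pi^2\gamma^2T$, and total variation at most $4\pi\gamma\sqrt T=\pi/50$. With (H2), the total variation is below $1/12$.

Let $\hat\sigma$ be the posterior mean of $\sigma$ just before $x_t$ is drawn. Then $\mathbb E\hat\sigma_b^2\le\mathbb E|\hat\sigma_b|\le1/12$. For the learner's arm $x$ and each group $\Lambda$,

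$$\mathbb E\sum_{b\in\Lambda}x(b)\sigma_b\le\mathbb E\Big|\sum_{b\in\Lambda}x_t(b)\hat\sigma_b\Big|\le\sqrt{|\Lambda|/12}.$$

The best arm obtains $\mathbb E|\sum_{b\in\Lambda}x_t(b)\sigma_b|\ge\sqrt{|\Lambda|/3}$, by Khintchine's inequality. So each round costs at least $\frac\gamma2\sum_\Lambda\sqrt{|\Lambda|/12}\ge\gamma\sqrt{dk}/10$. ∎

We now build one cube for each term of $d^\star$.

**Cube 1 (Unknown profile): $1\le d\le\min\{D/4,T^{1/4}\}$.** Form $4d$ consecutive cells of $s=\lfloor D/(4d)\rfloor$ objectives. Let $z_b$ equal $1,-1,-1,1$ on cells $4b-3,\dots,4b$. Put $h=\gamma D/(4s)\le2d\gamma$. Let $u$ equal $\frac34-3hi$ on cell $i$ and $\frac14$ on leftover objectives. Since $(12d+3)h\le30d^2\gamma<\frac12$, these levels decrease in steps of at least $3h$. Set

$$c=u+h\sum_b\sigma_bz_b.$$

Because $u$ is linear in the cell index, $\langle u,z_b\rangle=0$, and (H1) holds.

Draw PL queries with scores $u$. They do not depend on $\sigma$, so (H2) holds. If $c(j)>c(k)$, then $u(j)-u(k)\ge\frac35(c(j)-c(k))$. By Lemma 1 with $B=1$, the queries are $(\frac35\kappa_1,0)$-ordinal, and $\frac35\kappa_1>\frac1{20}$. The identity ranking is correct for every $\sigma$, so disclosing it changes nothing.

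**Cube 2 (Systematic error): $1\le d\le\min\{D/4,\epsilon\sqrt T\}$.** Use the same $z_b$ and $h$, with $u=\frac12\mathbf 1$. Any two weights differ by at most $2h\le\epsilon/50$. So (1) is vacuous, and a constant query will do.

**Cube 3 (Query noise): $1\le d\le\min\{\sqrt T,\sqrt{D/m}\}/\ell$, where $\ell=\lceil\log_4(100D)\rceil\ge5$.** This construction uses moment matching, an idea from functional estimation (Lepski et al., 1999).

*Construction.* Let $s=\lfloor D/(4dm)\rfloor\ge1$ and $n=2ds$, so that $2nm\le D\le4nm$. Form $2n$ disjoint bundles of $m$ objectives, and arrange them in $n$ pairs. Let $z_b$ be $+1$ on $s$ pairs and $-1$ on $s$ other pairs, using each pair once. Put $h=\gamma D/(2ms)\le4d\gamma$. Then

$$h\ell\le1/50,\qquad T(h\ell)^2/n\le1/4.\tag{9}$$

For a pair on which $z_b$ equals $z\in\{\pm1\}$, independently draw $U\sim\mathrm{Bin}(2\ell,\frac12)-\ell$, conditioned on $(-1)^U=z\sigma_b$. Give its two bundles the *offsets* $U$ and $-U$. An objective with offset $u$ has weight $\frac12+h\psi(u)$, where

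$$\psi(u)=u+\tfrac12(-1)^u.$$

Leftover objectives have weight $\frac14$. Since $\psi(U)+\psi(-U)=(-1)^U$, we get $\langle c,z_b\rangle=2msh\sigma_b/D=\gamma\sigma_b$, and $\langle c,\mathbf 1\rangle$ is constant. This is (H1).

A query picks a uniform pair, picks its bundle of offset $\pm U$ with probability $(1\pm hU)/2$, and lists that bundle in a fixed order.

*The queries are ordinal.* The increments of $\psi$ are $0$ or $2$. So if $j,k$ have offsets $u,u'$ and $c(j)>c(k)$, then

$$\mathbb EZ(j,k)=\frac{h(u-u')}{2n}\ge\frac{c(j)-c(k)}{4n}.$$

The same lower bound holds if $k$ is leftover, since then $\mathbb EZ\ge1/(4n)$. Both $m/D$ and $\mathbb E|Z|$ are at most $3/(2n)$. Hence the queries are $(\frac16,0)$-ordinal.

*The queries hide $\sigma$.* Condition on the sequence of pairs picked. The choices within different pairs are then independent. Consider a pair picked $N$ times, and encode its choices as $e\in\{\pm1\}^N$. Under parity $\pm1$, the probability of $e$ is

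$$2^{-N}\,\mathbb E\Big[\big(1\pm(-1)^U\big)\prod_{i\le N}(1+e_ihU)\Big],$$

where $U$ is now unconditioned. We have $\mathbb E[(-1)^UU^r]=0$ for $r<2\ell$, because this is a finite difference of order $2\ell$ of a polynomial of degree $r$. Expand the product and apply Cauchy–Schwarz and Parseval's identity. The squared total variation between the two parities is at most

$$\sum_{r\ge2\ell}\binom Nr(h\ell)^{2r}.$$

Since $N\sim\mathrm{Bin}(T,1/n)$, we have $\mathbb E\binom Nr\le(T/n)^r/r!$. By (9), the mean of this sum is at most $\sum_{r\ge2\ell}4^{-r}/r!\le4^{-2\ell}$. Flipping $\sigma_b$ affects at most $D$ pairs, so the total variation is at most $D4^{-\ell}\le1/100$. This is (H2).

**Conclusion.** Cube 1 is always available with $d=1$. The largest of the three admissible dimensions is therefore at least $d^\star/(6\ell)$. Lemma 5 completes the proof. ∎

### G Proof of Theorem 3

We embed an ordinary bandit. Nearly orthogonal sign vectors encode the best arm, as in Du et al. (2020), and a jump in the profile cancels their overlaps.

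Let $d=\lfloor T^{2/7}\rfloor$, $n=\lfloor d^{3/2}/\sqrt{\ln d}\rfloor$, $D=8dn$ and $h=1/(100d)$. By Hoeffding's inequality and a union bound, there are $\sigma^1,\dots,\sigma^n\in\{\pm1\}^d$ with $|\sigma^a\cdot\sigma^i|\le3\sqrt{d\ln d}$ for $a\ne i$.

Split the first half of the objectives into $4d$ equal cells, and define $z_b$ on them as in Cube 1. Let $u$ equal $3h(4d+1-l)$ on cell $l$, and $0$ on the second half. Split the second half into $2n$ equal cells. Let $z_i'$ be $+1$ on its cell $2i-1$ and $-1$ on its cell $2i$. Let $e_i$ be the indicator of all objectives up to the end of that cell $2i-1$. Define

$$c^i=u+h\sum_b\sigma^i_bz_b+\tfrac14e_i+s_i\mathbf 1,\qquad \mu_a=\tfrac12\Big(\mathbf 1+\sum_b\sigma_b^az_b-\frac{8nh}d\sum_{i\ne a}(\sigma^a\cdot\sigma^i)z_i'\Big),$$

where $s_i$ is chosen so that $\langle c^i,\mathbf 1\rangle=\frac12$. Each $c^i$ is nonincreasing and lies in $[0,1]^D$. Each $\mu_a$ lies in $[0,1]^D$, because $\frac{8nh}d|\sigma^a\cdot\sigma^i|\le\frac14$.

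We have $\langle c^i,z_b\rangle=h\sigma_b^i/(2d)$ and $\langle c^i,z'_{j}\rangle=\mathbb 1\{i=j\}/(16n)$. Therefore

$$\langle c^i,\mu_a\rangle=\tfrac14+\Delta\,\mathbb 1\{a=i\},\qquad\Delta=1/(400d).$$

Let every query be the identity ranking, and let the ratings be Bernoulli. We finish as in Auer et al. (2002). Let $N_i$ count the pulls of arm $i$ in the first $T'=d^2n\le T$ rounds. Let $\mathbb E_0$ refer to ratings that all have mean $\frac14$. Pinsker's inequality gives

$$\mathbb E_iN_i\le\mathbb E_0N_i+T'\sqrt{3\Delta^2\,\mathbb E_0N_i}.$$

The average over $i$ is at most $T'(1/n+\sqrt3/400)\le T'/2$. So for some $i$ the regret is at least $\Delta T'/2=dn/800$. ∎

### H Auxiliary Lemmas

**(F1)** Run exponential weights on $n$ experts from the uniform distribution, with rate $\eta$ and gains satisfying $|\eta x_t(k)|\le1$. Then for every distribution $\nu$,
$$\sum_t(\nu-\nu_t)^\top x_t\le\frac{\ln n}\eta+\eta\sum_{t,k}\nu_t(k)x_t(k)^2$$
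(Cesa-Bianchi and Lugosi, 2006).

**(F2)** For the square loss on $[0,1]$, the exponentially weighted average of $n$ predictors with rate $\frac12$ has regret at most $2\ln n$ (ibid.). For convex losses with gradient norms at most $2$, projected gradient descent with step $\rho/(2\sqrt\tau)$ has regret at most $2\rho\sqrt\tau$ over $\tau$ rounds, against any feasible point within $\rho$ of its start (Zinkevich, 2003).

**(F3)** For positive semidefinite $A,A'$, we have $\operatorname{tr}(A+A')^{1/3}\le\operatorname{tr}A^{1/3}+\operatorname{tr}A'^{1/3}$ (Rotfel'd), and $A\preceq A'$ implies $A^{1/3}\preceq A'^{1/3}$ (Löwner–Heinz). The squared singular values of a matrix beyond the $r$-th sum to at most its squared Frobenius distance from any matrix of rank at most $r$ (Eckart–Young). See Bhatia (1997).

**(F4)** Let $F_k$ be finitely many real convex functions on a nonempty convex set, and let $v\in\mathbb R$. Either some point has $F_k<v$ for all $k$, or some distribution $\nu$ has $\sum_k\nu(k)F_k\ge v$ everywhere (Fan et al., 1957).

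**(F5)** For linear bandits with unit-ball features and parameter, bounded noise and adaptive arm sets, OFUL has regret $O(D\sqrt T\ln(DT))$ (Abbasi-Yadkori et al., 2011).
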